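# A QUASI-POLYNOMIAL ALGORITHM FOR THE LIN–QUAN NONLINEAR MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\le g$ be $[0,1]$-valued functions satisfying the nonlinear mixed convexity conditions of Lin and Quan with fixed parameters. Suppose that oracles supply function values, mixtures, and replies of payoff at least $r$. We show that a strategy with payoff at least $r-\epsilon$ against $n$ given strategies can be computed in $n^{1+o(1)}(1/\epsilon)^{O(\log(1/\epsilon)\log\log(1/\epsilon))}$ steps. The usual inductive proof gives a bound exponential in $n$. A second, slower algorithm asks for only $(1/\epsilon)^{O(1)}\log n$ replies, which matches the bilinear case except for the exponent of $1/\epsilon$.

2020 *Mathematics Subject Classification*: Primary 49K35; Secondary 68Q25, 91A05.

*Key words and phrases*: Minimax theorem, two functions, nonlinear mean, oracle complexity, boosting.

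Consider nonempty sets $X,Y$ and functions $f,g:X\times Y\to\mathbb R$ with $f\le g$. Apart from a compactness argument, a two-function minimax theorem asserts the following. If each $y$ admits an $x$ with $f(x,y)\ge r$, then any $n$ points $y$ admit a common $x$ with $g(x,y)\ge r-\epsilon$. This paper concerns the cost of finding that common point when there is no linear structure. The basic existence theorem is due to Lin and Quan.

**Theorem A [9].** *Let $X$ be compact, let $f$ and $g$ be upper semicontinuous in $x$, and let $s,t\in(0,1)$. Assume that*

(A1) *to each pair $x_1,x_2\in X$ there corresponds a point $x_1\circ x_2\in X$ with*
$$f(x_1\circ x_2,y)\ge s\max\{f(x_1,y),g(x_2,y)\}+(1-s)\min\{f(x_1,y),g(x_2,y)\}\quad(y\in Y);$$

(A2) *to each pair $y_1,y_2\in Y$ there corresponds a point $y_1\circ y_2\in Y$ with*
$$g(x,y_1\circ y_2)\le t\max\{f(x,y_1),g(x,y_2)\}+(1-t)\min\{f(x,y_1),g(x,y_2)\}\quad(x\in X).$$

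*Then $\inf_Y\sup_X f\le\sup_X\inf_Y g$.*

Simons [12], for one function, and Cheng and Lin [4], for two, replaced the weights $s,t$ by upward-downward conditions. The proof in [4] settles the case $n=2$ and then uses induction on $n$. An effective form of this induction (Proposition 5 below) takes up to $(C\log(n/\epsilon))^n$ steps. For bilinear functions far less is needed.

**Theorem B [6].** *Let $X,Y$ be convex, and let $f:X\times Y\to[0,1]$ be affine in each variable. Suppose that an oracle gives, for any $y$, a point $x$ with $f(x,y)\ge r$. Given $n\ge2$ points of $Y$, the multiplicative weights method makes $O(\epsilon^{-2}\log n)$ calls, and the average of the answers has payoff at least $r-\epsilon$ at all $n$ points.*

Averages of this length were first shown to exist by Althöfer [1] and by Lipton and Young [10]. At the other extreme, min-max optimization without convexity can require exponentially many queries [3].

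There is an obstacle to carrying Theorem B over to (A1) and (A2). The linear theory remains true when only the lower function is convex and only the upper function is concave. This is called type B in [4]. An example of Joó and Kassay [7] shows that the nonlinear conditions admit no general theorem of that type; see [4, Remark 3].

Our purpose is to show that the exponential cost can nevertheless be avoided. To our knowledge, no subexponential bound under (A1) and (A2) has been published.

Fix $r\in\mathbb R$. A *reply* to $y$ is a point $x$ with $g(x,y)\ge r$. A *mixture* of given points is a point obtained from them by repeated use of $\circ$. One *step* is an evaluation of $g$, an application of $\circ$, a request for a reply, or an elementary operation on real numbers or stored data. Points of $X$ are obtained only as replies and their mixtures, and the algorithm has no control over which reply it receives. No topology is assumed. Logarithms are to base $2$, and $C$ denotes constants depending only on $s$ and $t$.

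**Theorem 1.** *Let $f\le g$ take values in $[0,1]$ and satisfy* (A1) *and* (A2)*, and suppose that every $y\in Y$ has a reply. Let $B\subset Y$ have $n\ge4$ points, let $0<\epsilon\le1/4$, and put $\ell=\log(1/\epsilon)$. A deterministic algorithm finds $x\in X$ with*
$$f(x,y)\ge r-\epsilon\qquad\text{for all }y\in B$$
*in at most $n(\ell^{\ell}\log n)^{C\ell}$ steps, of which at most $(\ell^{\ell}\log n)^{C\ell}$ are requests for replies.*

Since $C\ell\log\log n\le C^2\ell^2+(\log\log n)^2$, the number of steps is $n^{1+o(1)}2^{O(\ell^2\log\ell)}$.

**Theorem 2.** *Under the assumptions of Theorem 1, another deterministic algorithm finds such a point with at most $\epsilon^{-C}\log n$ replies and at most $n^{\epsilon^{-C}}$ steps.*

The proofs rest on Propositions 1–5 and on two lemmas, which contain the main new arguments. Put $\theta=\min\{s,1-t,1/2\}$ and
$$N(a,b)=(1-\theta)\min\{a,b\}+\theta\max\{a,b\},\qquad M(a,b)=-N(-a,-b).$$
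Both means are nondecreasing in each variable and commute with increasing affine maps. For $a,b\ge0$,
$$N(a,b)\ge\theta\max\{a,b\},\qquad M(a,b)\le(1-\theta)(a+b).\tag{1}$$

**Proposition 1.** *It suffices to obtain the stated bounds for the following problem. One function $h$, with $|h|\le1$, satisfies*
$$h(x\circ x',y)\ge N(h(x,y),h(x',y)),\qquad h(x,y\circ y')\le M(h(x,y),h(x,y')).\tag{2}$$
*A reply to $y$ satisfies $h(x,y)\ge0$, and a point with $h(x,\cdot)\ge-\epsilon$ on $B$ is sought.*

*Proof.* We may assume $0\le r\le1$. Put $x^{[0]}=x$ and $x^{[i+1]}=x^{[i]}\circ x$. By (A1) and induction,
$$f(x^{[i]},\cdot)\ge g(x,\cdot)-(1-\theta)^i.\tag{3}$$
Hence $g(x^{[i]}\circ x',\cdot)\ge N(g(x,\cdot),g(x',\cdot))-(1-\theta)^i$.

Replace $X$ by $X\times\{0,1,2,\dots\}$. Define $(x,d)\circ(x',d')=(x^{[i]}\circ x',e)$, where $e=1+\max\{d,d'\}$ and $i$ is least with $(1-\theta)^i\le\epsilon/(2e^2)$. Let
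$$h((x,d),y)=\frac12\Big(g(x,y)-r+\sum_{j=1}^d\frac{\epsilon}{2j^2}\Big).$$
The first inequality in (2) follows from the estimate just made. The second follows from (A2) and $f\le g$. A reply $x$ gives the reply $(x,0)$.

If $h((x,d),\cdot)\ge-\epsilon$ on $B$, then $g(x,\cdot)\ge r-3\epsilon$ there, and (3) provides a point with $f\ge r-4\epsilon$ on $B$. In a run of $S$ steps, each new operation costs at most $C\log(S/\epsilon)$ old ones. This factor, and the replacement of $\epsilon$ by $\epsilon/4$, only change $C$. ■

From now on we work with $h$. We call its first arguments *rows* and its second arguments *columns*. Condition (2) is preserved by increasing affine changes of $h$, and by interchanging rows and columns while changing the sign of $h$.

A *list* is a finite indexed family, with repetitions allowed. We write $\|\cdot\|_{p,U}$ for the $L^p$ norm under the uniform distribution on a list $U$. A *balanced mixture of depth $k$* combines $2^k$ entries along a complete binary tree.

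Fix a positive integer $q$ with $(1-\theta)2^{1/q}\le1-3\theta/4$. For a random variable $Z$ with finitely many values, put
$$\Phi(Z)=\max_{a\in\mathbb R}\big(a-10\|(a-Z)_+\|_q\big).$$
Up to sign, this is a higher moment risk measure [8]. Clearly $\min Z\le\Phi(Z)\le\max Z$. Call a sequence $Z_0,Z_1,\dots$ of such variables *ascending* if each $Z_{k+1}$ stochastically dominates $N(Z_k,Z_k')$, where $Z_k'$ is an independent copy of $Z_k$.

**Proposition 2.** *There are an integer $m\ge1$ and a number $\kappa\in(0,1)$, depending only on $\theta$, such that every ascending sequence has the following properties.*

(a) *$\mathbb P(Z_0<\Phi(Z_0))\le1/10$, and $\Phi(Z_k)$ is nondecreasing in $k$.*

(b) *$\|(\Phi(Z_0)-Z_k)_+\|_q\le(1-\theta/2)^k(\max Z_0-\min Z_0)$.*

(c) *If $G>0$ and $\mathbb P(Z_0\ge\Phi(Z_0)+G)\ge1/3$, then $\Phi(Z_m)\ge\Phi(Z_0)+\kappa G$.*

*Proof.* Suppose that $W=(a-Z_k)_+$ satisfies $\|W\|_q\le D$, and let $W'$ be an independent copy. Then
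$$M(W,W')\le4\theta D+(1-\theta)\max\{W,W'\}+\theta W\mathbf 1_{\{W'>4D\}}.$$
The last two terms have norms at most $(1-\theta)2^{1/q}D$ and $\theta D/4$. Therefore
$$\|(a-4\theta D-Z_{k+1})_+\|_q\le(1-\theta/2)D.\tag{4}$$

Now let $a$ attain the maximum defining $\Phi_0=\Phi(Z_0)$, and let $D=\|(a-Z_0)_+\|_q$, so that $\Phi_0=a-10D$. Markov's inequality gives the first part of (a). By (4),
$$\Phi(Z_1)\ge\Phi_0+\theta D.\tag{5}$$
The same holds at every index, which completes (a).

Iterating (4) lowers $a$ by at most $8D$ in total. Also $10D\le a-\min Z_0\le D+\max Z_0-\min Z_0$. These two facts give (b).

For (c), choose $m$ with $2^m\ge8q$ and put $\sigma=\theta^m$. Take $2^m$ independent copies of $Z_0$. By (1), their iterated mean is at least $(1-\sigma)\min+\sigma\max$, and $Z_m$ stochastically dominates it. Let $W^*$ be the largest of the corresponding copies of $(a-Z_0)_+$. The iterated mean is always at least $\Phi_0-W^*$. Outside an event of probability at most $(2/3)^{2^m}\le20^{-q}$, it is at least $\Phi_0-W^*+\sigma G$. Hence
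$$\|(\Phi_0+\sigma G-Z_m)_+\|_q\le2^mD+\sigma G/20.$$
Thus $\Delta=\Phi(Z_m)-\Phi_0$ satisfies $\Delta\ge\sigma G/2-10\cdot2^mD$. Since $\Delta\ge\theta D$ by (5), we get $(1+10\cdot2^m/\theta)\Delta\ge\sigma G/2$. ■

We use the following standard fact, obtained by taking powers of explicit expanders [2, Section 21.3]. For each $\lambda\in(0,1/2]$ there is $d\le\lambda^{-O(1)}$ with this property. On the index set of any list $U$ one can construct, in $|U|(d\log2|U|)^{O(1)}$ steps, a $d$-regular multigraph whose averaging operator $\mathcal A$ has norm at most $\lambda$ on functions of mean zero. We call it a *$\lambda$-expander*.

Separating the mean shows that, if $\varphi$ is supported on at most a fraction $c$ of $U$ and $S\subset U$ has density $\sigma$, then
$$\|\mathcal A\varphi\|_2\le(\sqrt c+\lambda)\|\varphi\|_2,\qquad
\langle\varphi,\mathcal A\varphi\rangle\le(c+\lambda)\|\varphi\|_2^2,\qquad
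\langle\mathbf 1_S,\mathcal A\mathbf 1_S\rangle\ge\sigma^2-\lambda\sigma.\tag{6}$$

The next proposition supplies a substitute for the average of a list. An iterate of $M$ is a worst-case expectation over a Santha–Vazirani source, so the proposition is a dual form of deterministic condensing for such sources. The possibility of such condensing is due to Doron, Moshkovitz, Oh and Zuckerman [5]. We prove the form that we need.

**Proposition 3.** *From a list $U$ of columns one can construct, in $C|U|(\log2|U|)^C$ steps, a mixture $\widehat U$ such that*
$$h(x,\widehat U)\le a+100\|(h(x,\cdot)-a)_+\|_{2q,U}$$
*for every row $x$ and every real $a$. Symmetrically, a list $U$ of rows yields a mixture with $h(\widehat U,y)\ge a-100\|(a-h(\cdot,y))_+\|_{2q,U}$ for all $y$ and $a$.*

*Proof.* Take a $44^{-q}$-expander on $U$. Its degree $d$ depends only on $\theta$.

We first find a binary tree, with leaves labelled from $\{1,\dots,d\}$, whose iterated $M$-mean $\tau$ satisfies
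$$\tau(v)\le11\|v\|_q\qquad(v\in\mathbb R_+^d),\tag{7}$$
where the norm is normalized. Label the complete tree of depth $k$ independently and uniformly, and call its iterated mean $\tau_k$. For fixed $v$ with $\|v\|_q=1$, the sequence $-\tau_k(v)$ is ascending and $\Phi(-\tau_0(v))\ge-10$. By Proposition 2(b), $\mathbb P(\tau_k(v)>10.5)\to0$. So some labelled tree has $\tau\le10.5$ on a finite $1/2$-net, in the maximum norm, of these vectors $v$. As $\tau$ is positively homogeneous and $1$-Lipschitz in that norm, (7) follows. We fix this tree once and for all.

Put $U_0=U$. The $i$th entry of $U_{k+1}$ is formed by mixing, along this tree, the entries of $U_k$ at the $d$ neighbours of $i$. Fix $x$ and $a$, and let $u_k$ be the vector of values of $h(x,\cdot)$ on $U_k$. Put
$$D_k=2^{-k}\|(u_0-a)_+\|_{2q},\qquad a_0=a,\qquad a_{k+1}=a_k+44D_k.$$
We claim that $\|(u_k-a_k)_+\|_{2q}\le D_k$. If this holds for $k$, then $\varphi=(u_k-a_{k+1})_+^q$ has support of density at most $44^{-2q}$. By (2) and (7), $(u_{k+1}-a_{k+1})_+^q\le11^q\mathcal A\varphi$. Thus (6) gives
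$$\|(u_{k+1}-a_{k+1})_+\|_{2q}^q\le11^q\cdot2\cdot44^{-q}D_k^q\le D_{k+1}^q,$$
which proves the claim.

For $k=\lceil\log|U|\rceil$, every coordinate of $u_k$ is at most $a_k+|U|D_k\le a+89D_0$. Let $\widehat U$ be the first entry of $U_k$. ■

**Proposition 4.** *Let $P$ be a list of columns, and let $a\in\mathbb R$, $b>0$ and $0<\eta<1$. Suppose that, for any list $U$ drawn from $P$ with $|U|\le2|P|$, we can find a row with $h\ge a-b$ on $P$ and with $h<a$ on at most a fraction $\eta$ of $U$. Then $T=\lceil\eta^{-1}\log2|P|\rceil$ such rows yield a mixture with*
$$h\ge a-100b(4\eta)^{1/(2q)}\quad\text{on }P,$$
*at a further cost of $C|P|T^C$ steps.*

*Proof.* We use the usual reweighting, as in [6]. Give $y\in P$ the weight $w(y)=2^{e(y)}$, where $e(y)$ counts the rows found so far with $h(\cdot,y)<a$. Form $U$ by repeating $y$ exactly $\lceil|P|w(y)/\sum w\rceil$ times. The next row is below $a$ on at most a fraction $2\eta$ of the total weight.

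After $T$ rounds, $2^{e(y)}\le|P|(1+2\eta)^T$, so $e(y)\le4\eta T$ for every $y$. Apply Proposition 3 to the list of the $T$ rows. ■

The next result is an effective version of the two-point lemma and the induction in [4]. We shall apply it to only $O(\ell)$ columns at a time.

**Proposition 5.** *Given $K\ge1$ columns and $0<\delta\le1/(2K)$, one can find in $(C\log(1/\delta))^K$ steps a row with $h\ge-2(K-1)\delta$ at all of them.*

*Proof.* For $K=1$, ask for a reply. Otherwise write the columns as $y,y'$ and a list $\Gamma$ of length $K-2$. Put $a=-2(K-2)\delta$, and let $Q$ be least with $2(1-\theta)^Q<\delta$. By induction, for any column $z$ we can find a row $x_z$ with $h\ge a$ on $\Gamma$ and at $z$.

Call $y$ *left* and $y'$ *right*. Call a newly formed mixture $z$ of them left if $h(x_z,y)\ge a$, and right otherwise. In the second case, $h(x_z,y')\ge a$ by (2). Start with the pair $(y,y')$. Repeatedly mix its two members, and let the result replace the member of the same kind. Stop when one kind, say left, has been replaced $Q$ times. Write $z_0=y,z_1,\dots,z_Q$ for the left columns, and put $x=x_{z_Q}$.

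Some right column $z'$ that occurred satisfies $h(x,z')\ge a-\delta$. Otherwise (2), applied backwards from $z_Q$, would give
$$\delta\le h(x,z_Q)-a+\delta\le(1-\theta)^Q\big(h(x,z_0)-a+\delta\big)<\delta.$$

Put $x'=x_{z'}$. Every mixture of $x$ and $x'$ has $h\ge a-\delta$ on $\Gamma$ and at $z'$, and hence at $y$ or at $y'$. Replace $x$ by $x\circ x'$ if this holds at $y$, and replace $x'$ by $x\circ x'$ otherwise. Repeating this preserves $h(x,y)\ge a-\delta$ and $h(x',y')\ge a-\delta$.

Each replacement of $x$ multiplies $(a-\delta-h(x,y'))_+$ by at most $1-\theta$, and likewise for $x'$ and $y$. Once either row has been replaced $Q$ times, it has $h\ge a-2\delta$ at all $K$ columns. We have used at most $2Q+1$ recursive calls. ■

The following lemma improves a lower bound on an arbitrarily long list by a fixed amount, while imposing only one extra constraint in each call. The difficulty is that a row may meet this constraint through a few very large values. Passing to mixtures of pairs reduces such values, unless they are frequent, and frequent large values can be used directly. The nesting of error reductions is modelled on Schapire's boosting [11].

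**Lemma 1.** *There is $\gamma\in(0,1)$, depending only on $\theta$, with the following property. Let $u$ satisfy (2), with $u\le R$ and $R\ge4$. Suppose that a subroutine $\mathcal S(V,z)$ returns, for any list $V$ of columns and any column $z$, a row $x$ with*
$$u(x,\cdot)\ge0\text{ on }V,\qquad u(x,z)\ge1.$$
*Then, for any list $P$, one can find a mixture of returned rows with $u\ge\gamma$ on $P$. With $\Omega=(\log R)^{C\log R}$, this takes at most $\Omega\log2|P|$ calls, each with $|V|\le\Omega|P|$, and at most $\Omega|P|(\log2|P|)^C$ other steps.*

*Proof.* Fix an integer $\Lambda\ge4q$ with $2^{13/\Lambda}\le1+\theta/4$ and $(1-\theta)^\Lambda\le1/4$. For $j\ge0$, put
$$k_j=\lceil\Lambda\log(j+j_0)\rceil,\quad T_j=2^{k_j},\quad\eta_j=T_j^{-4},\quad p_j=\Lambda k_j,\quad H_j=H_0(1-\theta/2)^{-j}.$$
Choose $j_0$ so large that
$$k_{j+1}\le k_j+1,\qquad T_0\ge2^{15},\qquad\sum_{j\ge0}(1-\theta)^{k_j}\le\frac16,\qquad100(4\eta_0)^{1/(2q)}\le\frac12.\tag{8}$$
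Then choose $H_0$ so large that
$$\theta^{(3\Lambda+2)k_j}H_j\ge8\qquad\text{for all }j.\tag{9}$$
This is possible because $k_j$ grows logarithmically. All these choices depend only on $\theta$. A constant $\gamma_0\in(0,1)$ is fixed below, and we put $\gamma_j=\gamma_{j-1}(1-3(1-\theta)^{k_j})$. By (8), $\gamma_j\ge\gamma_0/2$.

Call a row $x$

- *$j$-good on $U$* if $u(x,\cdot)<\gamma_j$ on at most a fraction $\eta_j$ of $U$;
- *$j$-large on $U$* if $\|u(x,\cdot)\|_{p_j,U}>H_j$.

We construct procedures $\mathcal G_j(U,V)$, where every entry of $U$ occurs in $V$. Each returns a mixture of rows supplied by $\mathcal S$ that is nonnegative on $V$ and is either $j$-good or $j$-large on $U$.

*The procedure $\mathcal G_0$.* Start with $U'=U$. While $|U'|>\eta_0|U|$, obtain a row $x$ from $\mathcal S(V,\widehat{U'})$. If $x$ is $0$-large on $U$, return it. Otherwise Proposition 3 and $p_0\ge4q$ give
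$$\|u(x,\cdot)\|_{2q,U'}\ge1/100,\qquad\|u(x,\cdot)\|_{4q,U'}\le H_0/\eta_0.$$
By the Paley–Zygmund inequality for $u^{2q}$, we have $u(x,\cdot)\ge1/200$ on a fraction of $U'$ bounded below in terms of $\theta$. Delete these entries from $U'$.

The loop ends after at most $m_0=m_0(\theta)$ rounds. Mix the rows obtained, one after another. By (1), the result is at least $\gamma_0:=\theta^{m_0}/200$ at each deleted entry, so it is $0$-good on $U$.

*The procedure $\mathcal G_j$ for $j\ge1$.* Write $k,T,\eta,p$ for $k_j,T_j,\eta_j,p_j$, and put
$$\omega=T^3/16,\qquad\lambda=8^{-p}=T^{-3\Lambda}.$$
Start with $U'=U$ and no stored rows. While $|U'|>\eta|U|$, carry out a *pass* as follows.

Take a $\lambda$-expander on $U'$. Let $E$ list the columns $y\circ y'$ for its ordered edges $(y,y')$. We try to find rows $x_1,\dots,x_T$. Say that $x_i$ *fails* at $z$ if $u(x_i,z)<\gamma_{j-1}$. Given $x_1,\dots,x_{i-1}$, form $E_i$ by repeating each entry $z$ of $E$ exactly $\omega^{\min\{e,3\}}$ times, where $e$ is the number of failures at $z$ so far in this pass. Let
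$$x_i=\mathcal G_{j-1}(E_i,V\cup E).$$
There are three cases.

(i) If $x_i$ is $(j-1)$-good on $E_i$, continue the pass.

(ii) Otherwise, if $x_i$ is $j$-large on $U$, return it.

(iii) Otherwise store $x_i$, delete from $U'$ the entries where $u(x_i,\cdot)>H_j/8$, and abandon the pass.

The loop also ends as soon as a pass is completed. Since $\eta_{j-1}\le16\eta$, case (i) gives $|E_{i+1}|\le(1+\omega\eta_{j-1})|E_i|\le(1+1/T)|E_i|$. Hence
$$|E|\le|E_i|\le3|E|\qquad(i\le T+1).\tag{10}$$

We claim that case (iii) deletes more than a fraction $\lambda$ of $U'$. Suppose that it does not, and write $v=u(x_i,\cdot)$. This function is nonnegative on $U$ and on $E$. Since $x_i$ is not $j$-large on $U$, we have $\|v\|_{p,U'}\le\eta^{-1/p}H_j$.

For a random edge $(y,y')$, the $L^p$ norm of $\max\{v(y),v(y')\}$ is at most $2^{1/p}\|v\|_{p,U'}$. Applying (6) to $\varphi=v^{p/2}\mathbf 1_{\{v>H_j/8\}}$ gives
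$$\big\|\min\{v(y),v(y')\}\big\|_p\le\frac{H_j}8+\langle\varphi,\mathcal A\varphi\rangle^{1/p}\le\frac{H_j}8+\frac{2^{1/p}}8\|v\|_{p,U'}.$$
By (2), it follows that $\|v\|_{p,E}\le(2/\eta)^{1/p}(1-3\theta/4)H_j$. The multiplicities in $E_i$ lie between $1$ and $\omega^3$, and $2\omega^3/\eta\le T^{13}$. Therefore
$$\|v\|_{p_{j-1},E_i}\le\|v\|_{p,E_i}\le2^{13/\Lambda}(1-3\theta/4)H_j\le H_{j-1}.$$
So $x_i$ is neither $(j-1)$-good nor $(j-1)$-large on $E_i$. This contradiction proves the claim.

Consequently at most $\lceil\lambda^{-1}\ln(1/\eta)\rceil\le T^{3\Lambda+1}$ rows are stored. If there are any, let $\bar x$ be a balanced mixture of depth $(3\Lambda+1)k$ containing all of them. By (1) and (9),
$$u(\bar x,\cdot)\ge\theta^{-k}\qquad\text{at every deleted entry}.\tag{11}$$
If the loop ends with $|U'|\le\eta|U|$, return $\bar x$, which is $j$-good on $U$.

Suppose instead that a pass is completed. Let $x$ be the balanced mixture of $x_1,\dots,x_T$, and put $\gamma'=\gamma_{j-1}(1-2(1-\theta)^k)$. Apply the second inequality of (1) to the deficits $(\gamma_{j-1}-u)_+$. It shows that $u(x,z)\ge\gamma'$ at each entry $z$ of $E$ with at most two failures.

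Let $S\subset U'$ be the set where $u(x,\cdot)<\gamma'$, and let $\sigma$ be its density. By (2), every edge with both ends in $S$ gives an entry of $E$ where $u(x,\cdot)<\gamma'$. That entry has at least three failures. So (6), (10) and $T\ge2^{15}$ give
$$\sigma^2-\lambda\sigma\le3/\omega^3<\eta^2/2.$$
As $\lambda\le\eta/2$, we conclude that $\sigma\le\eta$.

If no rows were stored, return $x$. Otherwise return $(\cdots((\bar x\circ x)\circ x)\cdots)\circ x$, with $k$ copies of $x$. By (1) and (11), this row is at least $1$ at the deleted entries. On $U'\setminus S$ it is at least $\gamma'(1-(1-\theta)^k)\ge\gamma_j$. It is therefore $j$-good on $U$, and the construction of $\mathcal G_j$ is complete.

*Conclusion.* Let $J$ be least with $H_J\ge R$, so that $J\le C\log R$. A nonnegative row cannot be $J$-large. Thus $\mathcal G_J(U,P)$ always returns a $J$-good row. Proposition 4, with $a=b=\gamma_0/2$ and $\eta=\eta_0$, now gives a row with $u\ge\gamma:=\gamma_0/4$ on $P$.

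Each $\mathcal G_j$ makes at most $T_j^C$ calls and lengthens the lists by a factor of at most $T_j^C$. Its other work is linear in their length, up to such a factor and a fixed power of a logarithm. Since $\prod_{j\le J}T_j\le(\log R)^{C\log R}$, the stated bounds follow. ■

**Proof of Theorem 1.** Put $D_i=(1-\gamma/2)^i$, and let $I$ be least with $D_I\le\epsilon$. Then $I\le C\ell$. For $0\le i\le I$ we construct a procedure $\mathcal F_i(P,\Gamma)$. It accepts any list $P$ and a list $\Gamma$ of $I-i$ columns, and returns a row with
$$h\ge-D_i\text{ on }P,\qquad h\ge-\epsilon/2\text{ on }\Gamma.\tag{12}$$

For $i=0$, the first condition is automatic. Proposition 5, with $\delta=\epsilon/(4I)$, gives the second in $(C\ell)^I$ steps.

Let $i<I$, so that $D_i>\epsilon$. To define $\mathcal F_{i+1}(P,\Gamma)$, apply Lemma 1 with
$$u=\frac{2(h+D_i)}{D_i},\qquad R=\frac4\epsilon,\qquad\mathcal S(V,z)=\mathcal F_i(V,\Gamma\cup\{z\}).$$
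Its hypotheses hold by (12). The resulting row has $u\ge\gamma$ on $P$, which means $h\ge-D_{i+1}$. It is a mixture of rows with $h\ge-\epsilon/2$ on $\Gamma$, so it has that property too.

The required row is $\mathcal F_I(B,\emptyset)$. Here $\Omega\le\ell^{C\ell}$, and all lists passed to the procedures $\mathcal F_i$ have length at most $\bar n=\Omega^In$. There are at most $(\Omega\log2\bar n)^I$ calls at any one level. Each call does at most $\Omega\bar n(\log2\bar n)^C$ steps of its own, or $(C\ell)^I$ steps at level $0$. Replies are requested only at level $0$. These estimates give both bounds of Theorem 1. ■

Theorem 2 needs a different argument. Its core is a minimax statement in which the depth of mixing does not depend on the number of strategies. For a list $A$, let $A_k$ be the list of its $|A|^{2^k}$ balanced mixtures of depth $k$.

**Lemma 2.** *For $0<\eta\le1/2$ there is $k\le C\log(1/\eta)$, depending only on $\eta$ and $\theta$, with the following property. For any nonempty lists $A$ of rows and $B$ of columns, there are a number $v$ and random entries $\mathbf x$ of $A_k$ and $\mathbf y$ of $B_k$ such that*
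$$\mathbb P\big(h(\mathbf x,y)<v-\eta\big)\le\eta\quad(y\in B),\qquad\mathbb P\big(h(x,\mathbf y)>v+\eta\big)\le\eta\quad(x\in A).$$

*Proof.* Let $\xi$ and $\mu$ be probability distributions on $A$ and $B$. Let $\mathbf x_i$ and $\mathbf y_i$ be balanced mixtures of depth $im$ of independent samples from $\xi$ and $\mu$, where $m$ is as in Proposition 2. For arbitrary columns $y$ and rows $x$, put
$$\phi_i(y)=\Phi(h(\mathbf x_i,y)),\qquad\psi_i(x)=-\Phi(-h(x,\mathbf y_i)).$$
By (2), increasing the depth one unit at a time gives ascending sequences. Hence $\phi_i$ is nondecreasing in $i$ and $\psi_i$ is nonincreasing. Both take values in $[-1,1]$.

Let $y=y'\circ y''$, and put $M_i=M(\phi_i(y'),\phi_i(y''))$ and $\rho=\theta\kappa$. We first show that
$$M_{i+1}\ge M_i+\rho(\phi_i(y)-M_i).\tag{13}$$
We may assume that $G=\phi_i(y)-M_i>0$. With probability at least $9/10$, we have $h(\mathbf x_i,y)\ge M_i+G$. On this event, (2) forces $h(\mathbf x_i,z)\ge\phi_i(z)+G$ for $z=y'$ or for $z=y''$. One of these two possibilities has probability at least $1/3$. For that $z$, Proposition 2(c) gives $\phi_{i+1}(z)\ge\phi_i(z)+\kappa G$, and (13) follows.

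Next, let $y\in B_e$, let $L\ge0$ be an integer, and put $c=\phi_L(y)$. We claim that some leaf $z$ of the tree of $y$ satisfies
$$c-\phi_{L+i}(z)\le(2/\theta)^e(1-\rho/2)^i\qquad\text{for all }i\ge0.\tag{14}$$

Suppose that a node $z'\circ z''$ satisfies this bound with a constant $K\ge1$ in place of $(2/\theta)^e$. The root does so with $K=1$. Put $d_i=c-M(\phi_{L+i}(z'),\phi_{L+i}(z''))$. Then $d_0\le2$, and (13) gives
$$d_{i+1}\le(1-\rho)d_i+\rho K(1-\rho/2)^i.$$
By induction, $d_i\le2K(1-\rho/2)^i$.

Let $z$ be whichever of $z',z''$ has $\phi_{L+i}$ reach $c$ first. If they tie or neither reaches $c$, choose either. As long as $\phi_{L+i}(z)<c$, both values are below $c$, and (1) gives $d_i\ge\theta(c-\phi_{L+i}(z))$. Thus $z$ satisfies the bound with constant $2K/\theta$. Descending the tree proves (14).

Put $\zeta=\eta/10$ and $L=\lceil10\kappa^{-1}\ln(3/\zeta)\rceil$. Choose an integer $L'$ with $L\le L'\le C\log(1/\eta)$ and
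$$(2/\theta)^{Lm}(1-\rho/2)^{L'-L}\le\zeta.$$
Let
$$\alpha=\max_{y\in\operatorname{supp}\mu}\phi_{L'}(y),\qquad\beta=\min_{x\in\operatorname{supp}\xi}\psi_{L'}(x).$$
We prove that
$$\beta\le\alpha+4\zeta.\tag{15}$$

Fix a possible value $y$ of $\mathbf y_j$, where $j<L$. By (14), $\phi_L(y)\le\alpha+\zeta$. So the numbers $G_i=\alpha+2\zeta-\phi_i(y)$, for $0\le i\le L$, are nonincreasing and lie in $[\zeta,3]$. Whenever $i<L$ and
$$\mathbb P\big(h(\mathbf x_i,y)\ge\alpha+2\zeta\big)\ge1/3,$$
Proposition 2(c) gives $G_{i+1}\le(1-\kappa)G_i$. This can happen for at most $L/10$ indices $i$.

Choose $i$ and $j$ independently and uniformly from $\{0,\dots,L-1\}$, and sample $\mathbf x_i$ and $\mathbf y_j$ independently. Then
$$\mathbb P\big(h(\mathbf x_i,\mathbf y_j)\ge\alpha+2\zeta\big)\le\tfrac1{10}+\tfrac13<\tfrac12.$$
By symmetry, $\mathbb P(h(\mathbf x_i,\mathbf y_j)\le\beta-2\zeta)<1/2$. Some outcome avoids both events, which proves (15).

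It remains to choose $\xi$ and $\mu$. The numbers $\phi_{L'}(y)$ and $\psi_{L'}(x)$ depend continuously on $(\xi,\mu)$, because the maximum defining $\Phi$ can be taken over a fixed compact interval. Assign to $(\xi,\mu)$ the set of pairs $(\xi',\mu')$ such that $\xi'$ is supported where $\psi_{L'}$ is largest on $A$, and $\mu'$ is supported where $\phi_{L'}$ is smallest on $B$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

At that point, (15) with $v=\alpha$ gives
$$\phi_{L'}\ge v\text{ on }B,\qquad\psi_{L'}\le v+4\zeta\text{ on }A.$$
Increase the depth from $L'm$ to $k=L'm+e$, where $e$ is least with $2(1-\theta/2)^e\le\eta^2/2$. By Proposition 2(b) and Markov's inequality, the resulting mixtures satisfy
$$\mathbb P\big(h(\mathbf x,y)<\phi_{L'}(y)-\eta/2\big)\le\eta,\qquad\mathbb P\big(h(x,\mathbf y)>\psi_{L'}(x)+\eta/2\big)\le\eta.$$
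Since $4\zeta+\eta/2\le\eta$, the lemma follows. ■

**Proof of Theorem 2.** Put $c=(\epsilon/400)^{2q}$ and $\eta=c/8$, and take $k$ from Lemma 2. Let $P=B_k$ and $T=\lceil4c^{-1}\log|P|\rceil$. Then $T\le\epsilon^{-C}\log n$.

Say that a row $x$ *covers* $y$ if $h(x,y)>-\epsilon/2$. By Proposition 3 with $a=-\epsilon/2$, any reply to $\widehat U$ covers at least a fraction $c$ of the list $U$.

Perform $T$ rounds. In each round, form $U$ by repeating each $y\in P$ exactly $2^{e(y)}$ times, where $e(y)$ counts the earlier replies that do not cover $y$. Then ask for a reply to $\widehat U$. Each round multiplies $|U|$ by at most $2-c$. At the end, $2^{e(y)}\le|P|(2-c)^T$, and so
$$T-e(y)\ge cT/2-\log|P|\ge cT/4\qquad(y\in P).\tag{16}$$

Apply Lemma 2 to $B$ and the list $A$ of these $T$ replies. By averaging, some $y\in P$ has $h(x,y)>v+\eta$ for at most $\eta T<cT/4$ entries $x$ of $A$. By (16), one of the other entries covers $y$. Hence $v+\eta>-\epsilon/2$.

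Put $a=-\epsilon/2-2\eta$, so that $a<v-\eta$. By the first conclusion of Lemma 2 and averaging, every list $U$ drawn from $B$ has a row in $A_k$ that is below $a$ on at most a fraction $\eta$ of $U$. Such a row can be found by exhaustive search, without further replies. Proposition 4 with $b=1$ now gives a row with
$$h\ge a-100(4\eta)^{1/(2q)}\ge-\epsilon\qquad\text{on }B.$$
The lists used have length at most $n^{2^k}2^T$ or $T^{2^k}$, so the number of steps is at most $n^{\epsilon^{-C}}$. ■

**Remark** 1) Theorem 1 also computes approximate saddle points when no level $r$ is known. Let $A\subset X$ be finite and nonempty. Run the algorithm for $r=0,\epsilon,2\epsilon,\dots$, answering each request by a search through $A$. At the first level where a search fails, we have a mixture $y$ of $B$ with $\max_A g(\cdot,y)<r$; if $r>1$, any $y\in B$ will do. The previous run gave a mixture $x$ of $A$, and
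$$\max_{x'\in A}g(x',y)\le\min_{y'\in B}f(x,y')+2\epsilon.$$
The total cost is at most $(|A|+n)(\ell^\ell\log n)^{C\ell}$ steps. Here the larger function is bounded by the smaller one. This comes from (3), and it is a quantitative counterpart of the observation in [4, Remark 1] that mixed conditions yield a minimax equality for $g$ itself.

2) The form of the bound on replies in Theorem 2 cannot be improved when $s\le1/2\le t$. In both examples below, $\circ$ is the midpoint and all replies are unit vectors.

Let $X$ be the probability simplex in $\mathbb R^{2d}$. Let $B$ consist of the indicator vectors of the $d$-element sets, let $Y=\operatorname{conv}B$, and let $f=g=\langle x,y\rangle$ and $r=1/2$. A mixture of at most $d$ replies has payoff $0$ at some point of $B$. So more than $d\ge\frac12\log n$ replies are needed.

Next let $X=Y$ be the probability simplex in $\mathbb R^n$, and let $B$ be its set of vertices. Put $\alpha=\log(1/t)\in(0,1]$, $f=g=\langle x,y\rangle^\alpha$ and $r=n^{-\alpha}$. Condition (A1) follows from concavity. Condition (A2) follows from Minkowski's inequality, which gives
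$$\Big(\frac{a+b}2\Big)^\alpha\le2^{-\alpha}(a^\alpha-b^\alpha)+b^\alpha\qquad(a\ge b\ge0).$$
For $\epsilon=r/2$, all $n=(2\epsilon)^{-1/\alpha}$ unit vectors are needed. Thus the exponent in Theorem 2 is at least $1/\log(1/t)$.

3) The second example also shows that the parameters must be fixed. No bound logarithmic in $n$ holds uniformly over all the upward-downward functions of [4] and [12], and our theorems do not cover general moduli $\delta(\epsilon)$. We also do not know whether, for fixed $s$ and $t$, the total number of steps can be made polynomial in both $n$ and $1/\epsilon$. By Theorem 2, the number of replies is not an obstacle to this.
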